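# Condensation of Retold Stories in the Resplitting Random Tree Model of Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random tree model of narrative memory predicts how much a story is shortened by one recall. We ask which parts of the story keep their detail when each recall becomes the narrative for the next person. We use the resplitting (stars-and-bars) version of the model, with branching ratio $K$ and recall depth $D$, and assume that every clause heard is encoded. We prove that (1) for all $K\ge2$, $D\ge3$ and stories of at least four clauses, the probability that a clause boundary survives one recall is strictly convex in its position, and (2) for long stories and deep recall, this bias accumulates into a condensation transition: one clause absorbs almost the whole original story while the retold story is still polynomially long. The second result holds for fixed $K$ as the initial length $N\to\infty$ with $\ln N/(D-1)\to\nu<\frac12+\dots+\frac1K$, a regime in which a single recall is almost perfect. At the transition, the surviving boundaries converge to a Poisson process whose intensity we determine. For $K=2$ and $\nu\le1/3$, the transition occurs when $N^{1-\pi/4+o(1)}$ clauses remain.

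---

Many stories reach us through a chain of tellers. Bartlett made such chains an experimental method, serial reproduction, because small distortions of memory become visible when they are repeated [1]. Bayesian accounts attribute the accumulated distortion to the tellers' prior expectations [2]. The random tree model of Zhong, Can, Georgiou, Shnayderman, Katkov and Tsodyks [3] lets us ask whether the architecture of memory distorts a story even when content plays no role. In that model a narrative is stored as a random hierarchy of chunks, and working memory limits how deep the hierarchy can be read. Both the input and the output are ordered lists of clauses, so the model can be iterated.

Ref. [3] computes the mean recall length and the distribution of compression ratios, pooled over positions. Later work compares the trees with segmented texts and derives their entropy and typicality [4,5]. In probability theory, the number of occupied nodes at logarithmic depth is well understood [6,7]. So is the number of balls that remain when balls are repeatedly thrown into boxes and fused [8,9]. These results do not locate the losses along the narrative. To our knowledge, neither their dependence on position nor their accumulation under retelling has been studied. Here we determine both, the latter for long stories and deep recall.

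We make two assumptions. The first describes one recall. A story of $n$ clauses is divided into $K\ge2$ consecutive, possibly empty chunks, with all $Z_K(n)=\binom{n+K-1}{K-1}$ divisions equally likely. Each chunk is divided independently in the same way, for $d=D-1\ge1$ rounds in total. Every nonempty final chunk is recalled as one clause. This is the process solved analytically in [3], called the *resplitting* variant in [5]. The simulations of [3] also freeze a chunk that fails to split, and we do not include that rule.

The second assumption is that each person encodes all clauses of the previous recall, in order, using an independent tree. Every version of the story is then a partition of the $N$ original clauses into intervals, and a retelling erases some of the boundaries between these intervals.

Let $q_n(k)$ be the probability that one recall of an $n$-clause story erases the boundary between clauses $k$ and $k+1$. Put $q_n(0)=q_n(n)=0$.

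**Theorem 1.** *For all $K,D,n\ge2$, the sequence $q_n(0),\dots,q_n(n)$ is symmetric and concave. If $D\ge3$, then $2q_n(k)>q_n(k-1)+q_n(k+1)$ for $2\le k\le n-2$.*

The proof is in SI Sec. B. The model therefore has a U-shaped serial position curve for retained detail, resembling the primacy and recency effects of list recall [10]. The effect is substantial at the values $K=D=4$ used in [3]. For very long stories, the first recalled clause covers on average a fraction $1/64$ of the narrative. The clause covering a uniformly chosen position covers $(2/5)^3$, about four times as much (SI Sec. A).

Let $\epsilon_n=n^{-1}\sum_kq_n(k)$ be the mean fraction of the length lost in one recall. Define the *erasure profile* $f_n$ on $[0,1]$ by linear interpolation of $f_n(k/n)=q_n(k)/\epsilon_n$. It is a probability density with maximum $\gamma_n=f_n(1/2)$. To describe its limit, put

$$
\Psi(s)=\sum_{j=2}^K\ln\Big(1+\frac sj\Big),\qquad \nu_0=\Psi'(0)=\sum_{j=2}^K\frac1j,\qquad \nu_1=\Psi'(1)\ge\tfrac23\nu_0 . \tag{1}
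$$

Suppose that $n\to\infty$ and $(\ln n)/d\to\nu$. Then $\epsilon_n\to0$ if $\nu<\nu_0$, and $\epsilon_n\to1$ if $\nu>\nu_0$ (see [6,7] and SI Sec. C). We consider the first case, in which a recall preserves almost every boundary.

Set $s(\nu)=1$ for $\nu\le\nu_1$, and let $s(\nu)\in(0,1)$ solve $\Psi'(s)=\nu$ for $\nu_1<\nu<\nu_0$. Choose $I$ uniformly from $\{1,\dots,K\}$. Cut $[0,1]$ into $K$ consecutive pieces with Dirichlet lengths, with parameter $2+s(\nu)$ for piece $I$ and $1$ for the others. Keep piece $I$ and repeat independently inside it. The nested intervals shrink to a random point $\chi_\nu$.

**Theorem 2.** *Fix $K$, and let $n\to\infty$ with $(\ln n)/d\to\nu<\nu_0$. Then $f_n$ converges locally uniformly on $(0,1)$ to a symmetric concave density $\varphi_\nu$ of $\chi_\nu$. Its maximum $\gamma(\nu)=\varphi_\nu(1/2)$ satisfies*

$$
1<\sqrt{1+\frac{2s(\nu)}{K+4}}\le\gamma(\nu)\le2 . \tag{2}
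$$

*For $K=2$, the law of $\chi_\nu$ is $\mathrm{Beta}(a,a)$ with $a=1+s(\nu)/2$.*

For $\nu\le\nu_1$ the profile does not depend on $\nu$, and we write $\gamma_*=\gamma(0)$. For binary trees this profile is the semicircle $\frac8\pi\sqrt{x(1-x)}$, so $\gamma_*=4/\pi$. Beta limits for binary nested intervals are classical [11,12].

A heuristic suggests what retelling does. Let $F$ be the distribution function of the profile, and measure time by $u=\ln(N/n)$. The relative position of a clause in the current version should obey $dx/du=x-F(x)$. Every interior position is then drawn to the center, where boundaries are erased $\gamma$ times faster than average. The interior of the original story should thus retain about $N(n/N)^\gamma$ boundaries, and it runs out of them while $n$ is still large. Read backward in time, this is the instability familiar from nonlinear urns [13].

To make the prediction precise, define the deterministic quantities

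$$
\mu(n)=N\exp\Big(-\sum_{j=n+1}^N\frac{\gamma_j}{j}\Big),\qquad n_*=\min\{n\ge1:\mu(n)\ge1\}. \tag{3}
$$

Let $\tau(\bar n)$ be the number of retellings until at most $\bar n$ clauses remain.

**Theorem 3.** *Fix $K\ge2$, and let $N\to\infty$ with $(\ln N)/d\to\nu<\nu_0$.*

*(a) The critical length is $n_*=N^{\kappa+o(1)}$, where $\kappa\in(0,1/2]$ is the unique solution of*

$$
\int_\kappa^1\gamma(\nu b)\,db=1 . \tag{4}
$$

*In particular, $\kappa=1-1/\gamma_*$ for $\nu\le\nu_1$. For $K=2$ and $\nu\le1/3$, this gives $\kappa=1-\pi/4$.*

*(b) Fix $\lambda>0$ and put $\bar n=\lfloor\lambda n_*\rfloor$. The original positions $k/N$ of the boundaries present at time $\tau(\bar n)$ converge in distribution, as a point process on $(0,1)$ with the vague topology, to a Poisson process of intensity $\lambda^{\gamma_*}\omega_\nu(x)\,dx$, where*

$$
\omega_\nu(x)=\exp\int_x^{1/2}\frac{\gamma(\nu)-\varphi_\nu(y)}{y-F(y)}\,dy,\qquad F(y)=\int_0^y\varphi_\nu . \tag{5}
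$$

*(c) For the same $\bar n$, in probability, the length at time $\tau(\bar n)$ is $(1+o(1))\bar n$, and $\tau(\bar n)=(1+o(1))\frac2{\bar n}\big(\frac{K+1}2\big)^d$.*

*(d) For any sequence $1\le\bar n\le N$, the largest fraction of the original story covered by one clause at time $\tau(\bar n)$ tends in probability to $0$ if $\bar n/n_*\to\infty$, and to $1$ if $\bar n/n_*\to0$.*

The proof is in SI Secs. D and E. For comparison, if boundaries were erased uniformly at random, the largest clause would cover a vanishing fraction of the story whenever the number of clauses tends to infinity. Here, just past the transition, the story still has $N^{\kappa+o(1)}$ clauses. One of them summarizes nearly everything, and all the others describe the very beginning or the very end.

**In summary**, a splitting rule with no preferred position produces primacy and recency when it is applied recursively under a depth limit. When the tellers are individually almost perfect, retelling amplifies this bias until the middle of the story collapses into one clause. Once $\nu\le\nu_1$, deeper recall postpones the collapse but does not change the exponent $\kappa$.

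Theorem 1 is exact at the parameters of [3], and could be compared with recall mappings by sorting merged clauses by position. Theorem 3 is asymptotic and makes no quantitative claim for $D=4$. It does not cover $\nu\ge\nu_0$. The freezing rule and the incomplete encoding reported in [3] cause losses at any depth, and they may suppress the transition. Those cases remain open.

---

# Supplementary Information

Throughout, $K$ is fixed. The positive constants $c,C$ do not depend on the lengths or on $d$, and may change from line to line.

## A. Random tree ensemble and its continuous representation

We use the standard ordered paintbox construction [14], which also appears in [5,6]. Cut $[0,1]$ at $K-1$ independent uniform points, and repeat independently in every cell for $d$ rounds in total. Represent the clauses by the order statistics $U_1<\dots<U_n$ of an independent uniform sample.

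In a cell containing $m$ clauses, all $Z_K(m)$ interleavings of the clauses and the new cuts are equally likely. The cell counts therefore have the law of the tree. Boundary $k$ is erased exactly when $U_k$ and $U_{k+1}$ share a final cell. The $n+1$ spacings of the sample are distributed as independent unit exponentials divided by their sum.

Let $T_i(x)$ be the length of the cell containing $x$ after $i$ rounds, and let $S_i$ be this length at an independent uniform point. Then $S_i$ is a product of $i$ independent $\mathrm{Beta}(2,K-1)$ variables, so

$$
\mathbb E S_i^r=e^{-i\Psi(r)}\qquad(r\ge0). \tag{S.1}
$$

In particular $\mathbb ES_d=(2/(K+1))^d$, whereas $\mathbb ET_d(0)=K^{-d}$. These are the two fractions quoted after Theorem 1.

Our main tool is a coupling of different positions. Suppose a marked point is at distances $u$ and $w$ from the left and right ends of its cell. Glue the ends to form a circle. Let $\xi(u+w)$ and $\eta(u+w)$ be the distances along the circle to the nearest new cut on the left and on the right. By rotation invariance, the law of the factors $(\xi,\eta)$ does not depend on $(u,w)$. One round of splitting therefore acts as

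$$
(u,w)\longmapsto\big(\min\{u,\ \xi\cdot(u+w)\},\ \min\{w,\ \eta\cdot(u+w)\}\big). \tag{S.2}
$$

Iterate with independent pairs $(\xi,\eta)$, using the same pairs for all starting points, and call the result $(u_i,w_i)$. For each fixed starting point it has the correct law. Both coordinates of (S.2) are concave and nondecreasing, and composition preserves these properties. Hence, in every realization, **$u_i$ and $w_i$ are concave nondecreasing functions of $(u,w)\in[0,\infty)^2$.**

As a first consequence, $\tilde T_i(x)=(u_i+w_i)(x,1-x)$ is nonnegative and concave in $x$. Thus $\tilde T_i(x)\le3\tilde T_i(y)$ for all $x\in[0,1]$ and $y\in[1/3,2/3]$. Raising to the power $r$ and averaging over $y$ gives

$$
\mathbb E\,T_i(x)^r\le3^{r+1}e^{-i\Psi(r)}\qquad(0\le x\le1,\ r\ge0). \tag{S.3}
$$

## B. Serial position curve of a single recall

Write $q(a,b)=q_{a+b}(a)$ for $a,b\ge1$. Let $\Gamma_a,\Gamma'_b$ be independent sums of $a$ and $b$ unit exponentials. We show that

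$$
q(a,b)=\mathbb E\,h(\Gamma_a,\Gamma_b') \tag{S.4}
$$

for a concave nondecreasing function $h:[0,\infty)^2\to[0,1]$ that depends only on $K$ and $d$. Theorem 1 follows from this representation.

**Proof:** By scale invariance we may use unnormalized exponential spacings. The spacing between clauses $a$ and $a+1$ is a unit exponential $g$, with length $u=\Gamma_a$ to its left and $v=\Gamma'_b$ to its right. Mark clause $a$. Up to a null event, the boundary is erased when $w_d(u,v+g)\ge g$.

By Sec. A, the set

$$
\{(u,v,g)\in[0,\infty)^3:\ w_d(u,v+g)\ge g\}
$$

is closed and convex, and it contains the face $g=0$. It therefore has the form $\{g\le G(u,v)\}$ for a random concave function $G$. This function is nondecreasing, and it is finite because $\eta<1$ in the first round. Integrating over $g$ gives (S.4) with $h=\mathbb E[1-e^{-G}]$.

For $e,e'\ge0$, concavity along a segment gives

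$$
h(u+e,v+e')+h(u+e',v+e)\ge h(u+e+e',v)+h(u,v+e+e'). \tag{S.5}
$$

Take $u=\Gamma_{k-1}$, $v=\Gamma'_{n-k-1}$ and independent unit exponentials $e,e'$, with $\Gamma_0=\Gamma'_0=0$. Averaging shows that $k\mapsto\mathbb Eh(\Gamma_k,\Gamma'_{n-k})$ is concave on $\{0,\dots,n\}$. Lowering its two end values to zero preserves concavity. Symmetry follows by reflecting the tree.

For strictness, suppose $2q_n(k)=q_n(k-1)+q_n(k+1)$ for some $2\le k\le n-2$. The vector $(u,v,e,e')$ then has a positive density on $(0,\infty)^4$, where both sides of (S.5) are continuous. So (S.5) is an identity there. Applying it with $n=4$ and $k=2$ gives $q(2,2)=q(1,3)$.

We show that this is false for $d\ge2$. Indicate the depth by a superscript, with $q^{(0)}=1$, and put $\Delta_d=q^{(d)}(2,2)-q^{(d)}(1,3)$. The first split of four clauses leaves boundary 2 uncut when its nonzero parts are $(4),(1,3),(3,1)$ or $(1,2,1)$. It leaves boundary 1 uncut when they are $(4),(3,1),(2,2)$ or $(2,1,1)$. A list of $j$ nonzero parts arises in $\binom Kj$ ways, so

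$$
Z_K(4)\Delta_{d+1}=K\Delta_d+\binom K2\big[q^{(d)}(1,2)-q^{(d)}(1,1)\big].
$$

The bracket is nonnegative by (S.4). It is positive at $d=1$, because $q^{(1)}(a,b)=(a+b)/(a+b+K-1)$. Since $\Delta_1=0$, we get $\Delta_d>0$ for all $d\ge2$. ∎

We record two consequences. The density $f_n$ is concave and symmetric, so it lies above the triangle of height $\gamma_n$ with base $[0,1]$. Hence

$$
1\le\gamma_n\le2,\qquad 0\le\gamma_n-f_n(x)\le4\,|x-\tfrac12|. \tag{S.6}
$$

Also, the argument of (S.5) applied to one coordinate shows that $a\mapsto\mathbb Eh(\Gamma_a,\Gamma'_b)$ is concave for $a\ge0$. It is nonnegative and nondecreasing, so

$$
q(a,b)\le q(a+1,b)\le(1+1/a)\,q(a,b). \tag{S.7}
$$

## C. Asymptotic scale-invariant erasure profile

Let $\ell_n=n\epsilon_n$ and $P_d(z)=\mathbb E[1-e^{-zS_d}]$. An additional uniform point falls in an occupied cell with probability $\mathbb E[1-(1-S_d)^n]$, and this probability equals $\ell_{n+1}-\ell_n$. For $0\le y\le1$,

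$$
0\le e^{-ny}-(1-y)^n\le ny^2e^{-ny}\le(1-e^{-ny})/n .
$$

It follows that

$$
P_d(n)\le\ell_{n+1}-\ell_n\le(1+1/n)P_d(n). \tag{S.8}
$$

The function $P_d$ is increasing and concave with $P_d(0)=0$. Summing (S.8) therefore gives $P_d(n)/4\le\epsilon_n\le2P_d(n)$ for $n\ge2$, and hence $1\le\ell_{n+1}/\ell_n\le1+C/n$. Together with (S.7), this yields

$$
|\gamma_{n+1}-\gamma_n|\le C/n . \tag{S.9}
$$

The law of large numbers gives $-d^{-1}\ln S_d\to\nu_0$. With (S.8), this proves the dichotomy for $\epsilon_n$ stated after Eq. (1).

Sharper asymptotics for occupancy counts are available in [6,7]. We give a short proof of the uniform estimates that we need. Put $\Theta(\nu)=\nu s(\nu)-\Psi(s(\nu))$ for all real $\nu<\nu_0$. Its derivative $\Theta'=s$ is continuous, positive and nonincreasing.

**Lemma 1.** *Fix $0<\nu'<\nu_0$. As $d\to\infty$, uniformly for $1\le z\le e^{\nu'd}$ and with $\beta=(\ln z)/d$,*

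$$
\ln P_d(z)=d\,\Theta(\beta)+o(d),\qquad \frac{zP_d'(z)}{P_d(z)}=s(\beta)+o(1). \tag{S.10}
$$

*If $n\to\infty$, $(\ln n)/d\to\nu<\nu_0$ and $m/n\to w>0$, then*

$$
\epsilon_n\sim\frac{P_d(n)}{1+s(\nu)},\qquad \frac{\ell_m}{\ell_n}\to w^{1+s(\nu)} . \tag{S.11}
$$

**Proof:** Fix a real $\beta<\nu_0$, and put $s=s(\beta)$ and $Q=e^{\beta d}S_d$. Then $P_d(e^{\beta d})$ is within a factor 2 of

$$
\mathbb E\min(1,Q)=e^{d\Theta(\beta)}\,\tilde{\mathbb E}\min(Q^{-s},Q^{1-s}),
$$

where $\tilde{\mathbb E}$ refers to the law tilted by $S_d^s$. Under this law the factors of $S_d$ are still independent, and $d^{-1}\ln Q\to\beta-\Psi'(s)$ in probability. The limit is zero if $s<1$ and nonpositive if $s=1$. In both cases the last expectation lies between $e^{-o(d)}$ and 1. Thus $d^{-1}\ln P_d(e^{\beta d})\to\Theta(\beta)$.

Next, $P_d(e^y)$ is the distribution function of $\ln E-\ln S_d$, where $E$ is an independent unit exponential. This variable is a sum of independent terms with log-concave densities, namely $e^{y-e^y}$ and multiples of $e^{-2y}(1-e^{-y})^{K-2}\mathbf 1_{y>0}$. Convolutions and distribution functions of log-concave densities are log-concave [15]. Hence $d^{-1}\ln P_d(e^{\beta d})$ is concave in $\beta$.

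When differentiable concave functions converge on an open interval to a differentiable function, both the functions and their derivatives converge locally uniformly [16]. This proves (S.10). It follows that $P_d(wn)/P_d(n)\to w^{s(\nu)}$. Summing (S.8) and using bounded convergence gives (S.11). ∎

**Proof of Theorem 2:** Write $s=s(\nu)$, and choose a boundary $k$ with probability $q_n(k)/\ell_n$. Decompose this law according to the first split $(n_1,\dots,n_K)$ and the child $I$ containing the erased boundary. The weight of this pair is proportional to $\ell^{(d-1)}_{n_I}$. Given the pair, the boundary has the analogous law inside child $I$, with parameters $(n_I,d-1)$.

Without the weight, $(n_1,\dots,n_K)/n$ converges to a flat Dirichlet vector $(W_1,\dots,W_K)$. The ratio $\ell^{(d-1)}_{n_I}/\ell^{(d-1)}_n$ is at most 1, and by (S.11) it converges to $W_I^{1+s}$. The chosen child therefore converges in law to the first interval in the construction of $\chi_\nu$.

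That child again satisfies the hypotheses of the theorem, with the same $\nu$. So the argument can be repeated any fixed number of times. The limiting intervals shrink to a point, and hence $k/n\to\chi_\nu$ in law.

The functions $f_n$ are concave with values in $[0,2]$, so they are relatively compact for locally uniform convergence on $(0,1)$. Every limit point is a continuous density of $\chi_\nu$. This proves convergence, concavity, symmetry and the upper bound in (2).

For the lower bound, let $A,W,A'$ be the lengths to the left of, inside, and to the right of the first chosen interval. Then $\chi_\nu$ has the law of $A+W\chi'$, where $\chi'$ is an independent copy of $\chi_\nu$. Thus $m=\mathbb E[\chi_\nu(1-\chi_\nu)]$ satisfies

$$
(1-\mathbb EW^2)\,m=\mathbb E[AA']+\tfrac12\mathbb E[W(1-W)].
$$

Apart from the common factor $(K-1)/[(K+1+s)(K+2+s)]$, the quantities $1-\mathbb EW^2$, $\mathbb E[AA']$ and $\mathbb E[W(1-W)]$ equal $K+4+2s$, $(K-2)/6$ and $2+s$. Hence

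$$
\operatorname{Var}\chi_\nu=\frac14-m=\frac{K+4}{12(K+4+2s)} .
$$

A density bounded by $\gamma$ has variance at least $1/(12\gamma^2)$, which gives (2).

For $K=2$ we have $W\sim\mathrm{Beta}(2a,1)$. If $\chi'\sim\mathrm{Beta}(a,a)$, then $W\chi'\sim\mathrm{Beta}(a,a+1)$ and $1-W(1-\chi')\sim\mathrm{Beta}(a+1,a)$. Their equal mixture is $\mathrm{Beta}(a,a)$. The invariant law is unique because the intervals shrink, so it is the law of $\chi_\nu$. ∎

## D. Correlations between erasures

From now on we assume the hypotheses of Theorem 3 and take $N$ large, so that $N\le e^{\nu_0d}$. One recall may erase many boundaries, including long runs. The following estimate controls these simultaneous losses.

**Lemma 2.** *There is $c>0$ such that the following holds for all large $N$. Let $2\le n\le N$, and let $m\ge n^2/N^{1.1}$ be real. If $R$ counts the erasures in a given set of at most $m$ consecutive boundaries of an $n$-clause story, then*

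$$
\mathbb E[R(R-1)]\le N^{-c}m^2\epsilon_n . \tag{S.12}
$$

**Proof:** We may assume $m\ge2$ and $n\ge3$. Strict concavity gives $2\Psi(r/2)>\Psi(r)$ for $r>0$. By compactness, there is $b\in(0,1/8)$ such that, for all $r\in[s(\nu)/2,\,5/4]$, the number $\alpha=(r-b)/2$ is positive and satisfies $2\Psi(\alpha)\ge\Psi(r)$.

Fix $x<x'$, and let $i\in\{0,\dots,d\}$ be the last round after which these points share a cell. Then $T_i(x)\ge x'-x$. If $i<d$, their two cells after round $i+1$ have lengths at most $T_i(x)$ and evolve independently. Applying (S.3) in each cell, and then to $T_i(x)$, gives

$$
\begin{aligned}
\mathbb E[T_d(x)^\alpha T_d(x')^\alpha]
&\le C\sum_{i=0}^d\mathbb E\big[T_i(x)^{2\alpha};\,T_i(x)\ge x'-x\big]\,e^{-2(d-i)\Psi(\alpha)}\\
&\le C(x'-x)^{-b}\sum_{i=0}^de^{-i\Psi(r)-2(d-i)\Psi(\alpha)}\\
&\le Cd\,(x'-x)^{-b}e^{-d\Psi(r)} .
\end{aligned}
$$

Now condition on the sample. Take $x=U_k$ and $x'=U_{k+j}$, and let $g,g'$ be the spacings immediately to their right. Erasing both boundaries $k$ and $k+j$ requires $T_d(x)\ge g$ and $T_d(x')\ge g'$. Since $\alpha+b\le3/4$, the Dirichlet integral gives

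$$
\mathbb E\big[(gg')^{-\alpha}(x'-x)^{-b}\big]
=\Gamma(1-\alpha)^2\,\frac{\Gamma(j-\alpha-b)}{\Gamma(j-\alpha)}\,\frac{\Gamma(n+1)}{\Gamma(n+1-r)}\le Cj^{-b}n^r .
$$

Markov's inequality and summation over pairs of boundaries now yield

$$
\mathbb E[R(R-1)]\le Cd\,m^{2-b}\,n^re^{-d\Psi(r)} . \tag{S.13}
$$

Put $\beta=(\ln n)/d$. By Lemma 1, $\epsilon_n\ge e^{d\Theta(\beta)-o(d)}$ uniformly in $n$.

If $\beta>0.6\nu_0$, take $r=s(\beta)$. Then $n^re^{-d\Psi(r)}=e^{d\Theta(\beta)}$, and the hypothesis gives $m\ge e^{0.1\nu_0d}$. So (S.13) is at most $e^{-cd}m^2\epsilon_n$.

If $\beta\le0.6\nu_0$, then $s(\beta)=1$, and we take $r=5/4$. Since $\Psi'(5/4)\ge\frac8{13}\nu_0>0.6\nu_0$,

$$
n^{5/4}e^{-d\Psi(5/4)}\le e^{-cd}\,ne^{-d\Psi(1)}=e^{-cd}e^{d\Theta(\beta)} . \tag{S.14}
$$

This gives the same bound. Finally, $e^{-cd}\le N^{-c/\nu_0}$. ∎

## E. Analytical solution of the retelling chain

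We now prove Theorem 3. We write $\gamma,\varphi,\omega$ for $\gamma(\nu),\varphi_\nu,\omega_\nu$.

### Critical length

By Theorem 2 and bounded convergence, for $0<a<1$,

$$
\frac{\ln\mu(\lfloor N^a\rfloor)}{\ln N}\to1-\int_a^1\gamma(\nu b)\,db .
$$

By (2) the integrand lies in $[1+c,2]$. This proves (a).

Fix $\lambda>0$, and put $\bar n=\lfloor\lambda n_*\rfloor$ and $\tau=\tau(\bar n)$. Since $\kappa\nu<\nu_1$, we have $\gamma_j\to\gamma_*$ uniformly for $j$ within a fixed factor of $n_*$. Also $\mu(n_*)\to1$. Using these facts and $\gamma_j\le2$, we get

$$
\mu(\bar n)\to\Lambda:=\lambda^{\gamma_*},\qquad \mu(n)\ge n^2/N\quad(n\le N). \tag{S.15}
$$

### Evolution of the length

Let $n_t$ be the length after $t$ retellings. Put $L_t=n_t-n_{t+1}$ and $e_t=\epsilon_{n_t}$, and let $\mathbb E_t$ denote expectation given the first $t$ retellings. Apply Lemma 2 with $m=n_t$. Because $\bar n\ge N^c$, there is a quantity $\delta$, equal to a fixed negative power of $N$, for which (S.12) holds with factor $\delta$ and

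$$
\mathbb E_t(L_t/n_t)^2\le\delta e_t,\qquad e_t\le\delta,\qquad 1/n_t\le\delta\qquad(t<\tau). \tag{S.16}
$$

The second inequality follows from the first by Jensen's inequality.

The time $\tau$ has finite mean, since the chain is finite and can decrease from every length above 1. Since $L_t/n_t\le\ln(n_t/n_{t+1})$,

$$
\mathbb E\sum_{t<\tau}e_t=\mathbb E\sum_{t<\tau}L_t/n_t\le\ln N . \tag{S.17}
$$

Thus errors of size $O(\sqrt\delta\,e_t)$ per step have vanishing expected sum. We use this repeatedly.

Define the predictable processes

$$
\sigma_t=\sum_{i<t}e_i,\qquad p_t=\frac{\mu(\bar n)}N\prod_{i<t}(1+\gamma_{n_i}e_i).
$$

The second will play the role of the probability that a central boundary present at time $t$ survives until $\tau$.

By (S.16) and (S.17), $\sum_{t<\tau}(L_t/n_t)^2\to0$ in mean. In particular, with probability tending to one, $L_t\le n_t/2$ for all $t<\tau$. On this event, using (S.9),

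$$
\ln\frac{n_t}{n_{t+1}}=\frac{L_t}{n_t}+O\Big(\frac{L_t^2}{n_t^2}\Big),\qquad
\ln\frac{\mu(n_t)}{\mu(n_{t+1})}=\gamma_{n_t}\frac{L_t}{n_t}+O\Big(\frac{L_t^2}{n_t^2}\Big).
$$

Replacing $L_t/n_t$ by $e_t$ in the partial sums changes them by martingales of variance at most $4\delta\ln N$. Doob's inequality therefore gives, in probability and uniformly for $t\le\tau$,

$$
\sigma_t=\ln(N/n_t)+o(1),\qquad p_t=(1+o(1))\,\mu(\bar n)/\mu(n_t). \tag{S.18}
$$

The relative jumps vanish uniformly, so $n_\tau/\bar n\to1$ and $p_\tau\to1$ in probability.

To count the retellings, put $n(\sigma)=n_t$ for $\sigma_t\le\sigma<\sigma_{t+1}$. Then

$$
\tau\,\epsilon_{\bar n}=\int_0^{\sigma_\tau}\frac{\epsilon_{\bar n}}{\epsilon_{n(\sigma_\tau-v)}}\,dv,
$$

and (S.18) gives $n(\sigma_\tau-v)=\bar ne^{v+o(1)}$ uniformly in $v$. By Lemma 1 and $s(\kappa\nu)=1$, the integrand tends to $e^{-v}$. With probability tending to one it is bounded throughout by $Ce^{-s(\nu)v/2}$. Hence $\tau\epsilon_{\bar n}\to1$ in probability.

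Finally, $0\le y-1+e^{-y}\le y^{5/4}$ for $y\ge0$. Together with (S.1), (S.11) and (S.14), this gives

$$
\epsilon_{\bar n}\sim\tfrac12P_d(\bar n)\sim\tfrac12\,\bar n\,\big(2/(K+1)\big)^d .
$$

This proves (c).

### Drift toward the center

For $x\in(0,1)$, let $r_t$ be the rank of the current clause that covers original clause $\lceil xN\rceil$, and put $X_t(x)=r_t/n_t$. Let $L_t^-$ count the boundaries to its left that are erased in the next retelling. The increment $\Delta X=X_{t+1}-X_t$ satisfies

$$
\Delta X=\frac{X_tL_t-L_t^-}{n_t}+\frac{L_t}{n_t}\,\Delta X .
$$

Since $|\Delta X|\le1$, this gives $|\Delta X|\le2L_t/n_t$. The last term is therefore at most $2(L_t/n_t)^2$ in absolute value. With $F_n(x)=\int_0^xf_n$, we obtain for $t<\tau$

$$
\mathbb E_t\Delta X=e_t\big[X_t-F_{n_t}(X_t)+O(\delta)\big],\qquad \mathbb E_t(\Delta X)^2\le4\delta e_t . \tag{S.19}
$$

Let $\Phi_u$ be the flow of $\dot x=x-F(x)$. Fix $u>0$, and let $t_u$ be the first time that $\sigma_t\ge u$ or $t=\tau$. By Theorem 2, $F_n\to F$ uniformly on $[0,1]$ and $\gamma_n\to\gamma$, both uniformly for $Ne^{-u-1}\le n\le N$. By (S.18), (S.19) and Doob's inequality,

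$$
X_t=x+\sum_{i<t}e_i\,[X_i-F(X_i)]+o(1)
$$

in probability, uniformly for $t\le t_u$. This is an Euler scheme with steps at most $\delta$ for a Lipschitz vector field. Gronwall's inequality, as in the usual fluid limit argument [17], gives $X_{t_u}(x)\to\Phi_u(x)$ in probability. Also $n_{t_u}p_{t_u}\to\Lambda e^{(\gamma-1)u}$.

The function $F$ is convex on $[0,1/2]$, with $F(0)=0$, $F(1/2)=1/2$ and $F'(1/2)=\gamma>1$. Hence $F(x)<x$ on $(0,1/2)$. By symmetry, $\Phi_u(x)\to1/2$ as $u\to\infty$ for every $x\in(0,1)$. Differentiating the flow gives

$$
\omega^{(u)}(x):=e^{(\gamma-1)u}\Phi_u'(x)=\exp\int_0^u\big[\gamma-\varphi(\Phi_v(x))\big]\,dv .
$$

The substitution $y=\Phi_v(x)$ shows that $\omega^{(u)}\uparrow\omega$. The integrand in (5) is bounded near $1/2$, by (S.6) and $\gamma>1$. So $\omega$ is finite and continuous on $(0,1)$, and $\omega\ge1$.

For $J=[x,y)$ with $0<x<y<1$, let $M_t(J)$ count the surviving original boundaries $k$ with $k/N\in J$. Then $M_t(J)=n_t[X_t(y)-X_t(x)]$, so

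$$
p_{t_u}M_{t_u}(J)\to\Lambda\int_J\omega^{(u)}\quad\text{in probability.} \tag{S.20}
$$

### Confinement at the center

The fluid limit covers only a bounded range of $\sigma_t$, whereas $\sigma_\tau$ is of order $\ln N$. We now control the remaining time.

Fix $J=[x,y)$ as above. Let $\mathcal S_t$ be the set of its surviving boundaries, and put

$$
M_t=|\mathcal S_t|,\qquad Y_t=\max\{|X_t(x)-\tfrac12|,\ |X_t(y)-\tfrac12|\}.
$$

These boundaries are consecutive in the current story, with relative positions between $X_t(x)$ and $X_t(y)$. By (S.6), the conditional probability $\pi_{t,k}$ that $k\in\mathcal S_t$ is erased in the next step satisfies

$$
0\le\gamma_{n_t}e_t-\pi_{t,k}\le4e_tY_t . \tag{S.21}
$$

Theorem 2, applied along subsequences, shows that $\gamma_n\ge1+c$ for all $\bar n\le n\le N$. By (S.6), there is therefore a constant $\rho>0$ such that $f_n\ge1+\rho$ on $[\frac12-\rho,\frac12+\rho]$ for all these $n$.

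Fix $B>1$. Let $\zeta$ be the first time $t\ge t_u$ at which one of the following holds:

$$
t=\tau,\qquad Y_t>\rho,\qquad p_t>2\mu(\bar n)/\mu(n_t),\qquad p_tM_t>B .
$$

We write $o_u(1)$ for a quantity that vanishes when first $N\to\infty$ and then $u\to\infty$, with $B$ fixed. For example, $\mathbb EY_{t_u}=o_u(1)$.

The function $V(z)=\sqrt{z^2+\delta}$ satisfies $|V'|\le1$, $V''\le\delta^{-1/2}$ and $zV'(z)\ge|z|-\sqrt\delta$. For $t_u\le t<\zeta$, the quantity $X_t-F_{n_t}(X_t)$ points toward $1/2$ and has absolute value at least $\rho|X_t-\frac12|$. So (S.19) gives, for either endpoint of $J$,

$$
\mathbb E_t\,\Delta V(X_t-\tfrac12)\le e_t\big(-\rho|X_t-\tfrac12|+C\sqrt\delta\,\big).
$$

Summing over time and over the two endpoints yields

$$
\mathbb EY_\zeta+\rho\,\mathbb E\sum_{t_u\le t<\zeta}e_tY_t=o_u(1). \tag{S.22}
$$

For $t_u\le t<\zeta$, the definition of $p_t$ and (S.21) give

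$$
\mathbb E_t[p_{t+1}M_{t+1}]-p_tM_t\le p_t\sum_{k\in\mathcal S_t}(\gamma_{n_t}e_t-\pi_{t,k})\le4Be_tY_t .
$$

Apply Markov's inequality conditionally at time $t_u$, and use (S.20) and (S.22). This gives

$$
\mathbb P(p_\zeta M_\zeta>B)\le\mathbb E\min(1,\,p_{t_u}M_{t_u}/B)+o_u(1)\le\frac\Lambda B\int_J\omega+o_u(1).
$$

The second and third stopping conditions have probability $o_u(1)$, by (S.22) and (S.18). Therefore

$$
\mathbb P(\zeta=\tau\text{ and }p_\tau M_\tau\le B)\ge1-\frac\Lambda B\int_J\omega-o_u(1). \tag{S.23}
$$

### Poisson limit and condensation

Let $\theta:J\to[0,1/4]$ be constant on each of finitely many half-open intervals that partition $J$, and put $\theta_k=\theta(k/N)$. For a set $\mathcal S$ of boundaries and $0\le p\le4$, define

$$
\Pi(\mathcal S,p)=\prod_{k\in\mathcal S}(1-p\theta_k).
$$

This is the probability that no element of $\mathcal S$ is marked, if each $k$ is marked independently with probability $p\theta_k$. We show that $\Pi(\mathcal S_t,p_t)$ is almost a martingale between $t_u$ and $\zeta$. At the start, $p_{t_u}\le\mu(\bar n)e^{2u+2}/N$ is deterministically small.

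Consider a step with $t_u\le t<\zeta$. Write $\mathcal S=\mathcal S_t$, $p=p_t\le2$ and $p'=p_{t+1}\le2p$. Let $\mathcal R\subset\mathcal S$ be the erased set, and put $R=|\mathcal R|$.

The difference $\Pi(\mathcal S\setminus\mathcal R,p')-\Pi(\mathcal S,p')$ is the probability that $\mathcal R$ contains a mark and $\mathcal S\setminus\mathcal R$ does not. Separating the case of exactly one mark gives

$$
\Pi(\mathcal S\setminus\mathcal R,p')-\Pi(\mathcal S,p')=p'\sum_{k\in\mathcal R}\theta_k\Pi(\mathcal S\setminus k,p')+O\big(p^2R(R-1)\big).
$$

Taylor expansion at $p'$ gives

$$
\Pi(\mathcal S,p')-\Pi(\mathcal S,p)=-p\gamma_{n_t}e_t\sum_{k\in\mathcal S}\theta_k\Pi(\mathcal S\setminus k,p')+O\big(M_t^2p^2e_t^2\big).
$$

The stopping conditions and (S.15) imply $M_t\le B/p$ and $B/p\ge cn_t^2/N$. So Lemma 2 applies with $m=B/p$, and both error terms have conditional mean $O(B^2\delta e_t)$.

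The conditional mean of the two main terms together is

$$
\sum_{k\in\mathcal S}\theta_k\Pi(\mathcal S\setminus k,p')\,\big(p'\pi_{t,k}-p\gamma_{n_t}e_t\big).
$$

By (S.21), its absolute value is at most $4Be_t(Y_t+\delta)$. Summing with (S.17) and (S.22), we find

$$
\mathbb E\,\Pi(\mathcal S_\zeta,p_\zeta)=\mathbb E\,\Pi(\mathcal S_{t_u},p_{t_u})+o_u(1)=\exp\Big(-\Lambda\int_J\theta\omega\Big)+o_u(1).
$$

The last equality uses (S.20) on each interval of the partition, together with $p_{t_u}\to0$ and $\omega^{(u)}\uparrow\omega$.

Now use (S.23) and $p_\tau\to1$. Letting $N$, $u$ and $B$ tend to infinity in this order gives

$$
\mathbb E\prod_{k\in\mathcal S_\tau}\big(1-\theta(k/N)\big)\longrightarrow\exp\Big(-\Lambda\int_J\theta\omega\Big).
$$

Thus the joint generating function of the counts in any $j$ disjoint intervals converges on $[3/4,1]^j$ to that of independent Poisson variables with the stated means. The counts therefore converge jointly in law. This proves (b).

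For (d), note that erased boundaries never return. If $\bar n/n_*\to0$, then for every fixed $\lambda$ and large $N$, the boundaries present at $\tau(\bar n)$ are among those present at $\tau(\lfloor\lambda n_*\rfloor)$. By (b), for $0<a<1/2$ the interval $[a,1-a)$ contains none of them with probability at least

$$
\exp\Big(-\lambda^{\gamma_*}\int_a^{1-a}\omega\Big)-o(1).
$$

Letting $\lambda\to0$ and then $a\to0$ shows that the largest fraction tends to 1.

If $\bar n/n_*\to\infty$, the inclusion is reversed. Since $\omega\ge1$, each fixed interval $J$ contains a surviving boundary with probability at least $1-e^{-\lambda^{\gamma_*}|J|}-o(1)$. Let $\lambda\to\infty$ and apply this to the intervals of an arbitrarily fine finite grid. The largest fraction then tends to 0, which completes the proof of Theorem 3. ∎
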